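# Bayesian Free Energy of Deep ReLU Neural Network in Smooth Unrealizable Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

If data are generated by a ReLU network, the Bayesian free energy of any larger ReLU network exceeds the entropy term by only $O(\log n)$. We ask whether enlarging the network can preserve this order when the true function is smooth, for example $x^2$, and therefore not realizable.

It cannot, and the correct order is $(\log n)^2$. Under the standard Gaussian prior, every non-affine function with a Hölder continuous gradient costs at least $c(\log n)^2$, however the depth and the common width are chosen as functions of $n$. The same bound holds for general priors and unequal widths if the network has at most a small power of $n$ units. It is attained for all elementary functions, including polynomials and sigmoid networks, in every input dimension. The proof shows that although a redundant unit may be free, a unit which switches inside the data region is not.

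## 1 Introduction

A deep ReLU network computes a piecewise linear function, but the functions it is asked to estimate are seldom piecewise linear. The network must then grow with the sample size to remove the bias, and the question is how much this growth costs.

In Bayesian learning the cost is measured by $\mathbb E[F_n]-nS$, where $F_n$ is the free energy, $n$ is the sample size and $S$ is the entropy. For analytic models which realize the true distribution, singular learning theory gives the leading term $\lambda\log n$, where $\lambda$ can be much smaller than half the number of parameters [1, 2]. Nagayasu and Watanabe [3] proved that a deep ReLU network learning a smaller one satisfies
$$
\mathbb E[F_n]\le nS+\lambda_{ReLU}\log n+C .
$$
For bounded inputs, $\lambda_{ReLU}$ is half the parameter count of the smaller network. This bound has since been applied to Gibbs posteriors [4], and a related bound is known for random interpolating networks [5].

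Section 6.3 of [3] suggests that overparametrization also gives small bias with bounded variance in unrealizable cases. There, however, $\lambda_{ReLU}$ is the size of an approximating network, which depends on $n$. Counting linear pieces shows that approximating $x^2$ within $\varepsilon$ needs of order $\log(1/\varepsilon)$ units [6, 7]. This count does not determine the free energy, because the point of [3] is precisely that a unit need not cost $\log n$.

Other results also leave the matter open. Posterior contraction theorems for ReLU priors [8, 9] rest on lower bounds for the prior mass near the true function, whereas we need an upper bound. Information-theoretic lower bounds concern almost every member or the worst member of a class [10, 11], and say nothing about a given function. The closest work we know is by Głuch and Urbanke [12], who bound the prior mass from both sides for piecewise linear functions of one variable and one hidden layer.

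We prove that, under the standard Gaussian prior,
$$
\inf_{\text{depth, width}}\ \mathbb E[F_n]-nS\ \asymp\ (\log n)^2
$$
for every non-affine elementary function. The main contribution is the lower bound. It holds at each individual non-affine function of smoothness greater than one, and it is uniform over depth and width.

Section 2 fixes the Bayesian framework, and Section 3 describes the network and states the results. Section 4 contains the lemmas, which are combined in Section 5. Section 6 examines the assumptions, and Section 7 concludes.

## 2 Framework of Bayesian Learning Theory

Let $(X_i,Y_i)$, $1\le i\le n$, be independent with density $q(x)q(y|x)$. For a model $p(y|x,\theta)$ and a prior $\Pi$, put
$$
F_n=-\log\int\prod_{i=1}^n p(Y_i|X_i,\theta)\,\Pi(d\theta),\qquad S=-\mathbb E[\log q(Y_1|X_1)] .
$$
The generalization error $G_n$ is the Kullback–Leibler divergence from $q(y|x)$ to the posterior predictive distribution, averaged over $q(x)$. We use the following notation.

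| Notation | Meaning |
|---|---|
| $Q_n$ | true law of the sample |
| $P_{\theta,n}$ | law of a sample from $q(x)p(y\mid x,\theta)$ |
| $\bar P_n$ | the mixture $\int P_{\theta,n}\,\Pi(d\theta)$ |
| $\Pi[\,\cdot\mid W]$ | average over the prior conditioned on a set $W$ |

The definitions and the chain rule give
$$
\mathbb E[F_n]-nS=D_{\rm KL}(Q_n\,\|\,\bar P_n)=\sum_{i=0}^{n-1}\mathbb E[G_i]. \tag{1}
$$

## 3 Deep Neural Network

### 3.1 The statistical model

A network has $N\ge3$ layers of widths $H_1=d,H_2,\dots,H_{N-1},H_N=1$, and $U=\sum_kH_k$ units. With $\theta=(w,b)$ and $\sigma(u)=\max\{u,0\}$ applied coordinatewise, define
$$
f^{(1)}(\theta,x)=x,\qquad h^{(k)}=w^{(k)}f^{(k-1)}+b^{(k)},\qquad f^{(k)}=\sigma(h^{(k)}).
$$
The coordinates belonging to a hidden unit $v$ are written $h_v$ and $f_v$. The output is $f_\theta=h^{(N)}(\theta,\cdot)$, and the model is $Y=f_\theta(X)+\mathcal N(0,1)$. A ReLU on the output is treated in Section 6.3.

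The *standard Gaussian prior* makes all coordinates of $\theta$ independent $\mathcal N(0,1)$. More generally, for $B\ge1$, a prior is *$B$-regular* if its coordinates are independent and each has a unimodal density $\varphi_i\le B$ with $\int e^{|u|/B}\varphi_i(u)\,du\le2$. This covers Gaussian, Laplace and uniform priors, including variances scaled by the width. The standard Gaussian prior is 2-regular.

### 3.2 The true distribution

The density $q(x)$ has compact support $\mathcal X$, and $Y=g(X)+\mathcal N(0,1)$ with $g$ bounded and measurable.

We call $g$ *curved* if there is an open ball on which $q\ge q_0>0$, the gradient of $g$ exists and is $\alpha$-Hölder for some $\alpha\in(0,1]$, and $g$ is not affine.

We call $g$ *elementary* if, on $\mathcal X$, it is built from affine functions by finitely many sums, products and operations $u\mapsto e^u$, $u\mapsto\sin u$, $u\mapsto\log u$. The logarithm is applied only when $u>0$ on $\mathcal X$. Examples are polynomials, rational functions without poles on $\mathcal X$, and finite networks with sigmoid, tanh, softplus or Swish activations. An elementary function is curved as soon as it is non-affine on a ball where $q\ge q_0$.

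### 3.3 Main Theorem

**Theorem 3.1 (Main Theorem).** *Let all hidden layers have width $H$, and let the prior be standard Gaussian.*

*(1) If $g$ is curved, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $N\ge3$ and $H\ge1$,*
$$
\mathbb E[F_n]\ge nS+c\left((\log n)^2+\min\{N,n^{1/20}\}\right).
$$

*(2) If $g$ is elementary, there are $H_0$ and $C_0$ with the following property. For each $H\ge H_0$ there is $C$ such that, for all $n\ge2$ and $N\ge C_0\log n$,*
$$
\mathbb E[F_n]\le nS+C\left((\log n)^2+N\right).
$$

*In particular, $\inf_{N,H}\mathbb E[F_n]-nS\asymp(\log n)^2$ for every curved elementary $g$.*

The next theorem shows that the lower bound is not special to this prior.

**Theorem 3.2.** *If $g$ is curved, there are $c>0$ and $n_0$ such that*
$$
\mathbb E[F_n]\ge nS+c(\log n)^2
$$
*for all $n\ge n_0$, all depths and widths $H_2,\dots,H_{N-1}$, and all $B$-regular priors, provided that $U,B\le n^{\alpha/1600}$.*

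The numerical exponents are not optimized. Some polynomial restriction on $U$ is necessary in Theorem 3.2, as Section 6.2 shows.

**Corollary 3.3.** *Give the architecture $(N,H)$ prior probability $2^{2-N-H}$, and use the standard Gaussian prior within it. If $g$ is curved and elementary, then $\sum_{i<n}\mathbb E[G_i]\asymp(\log n)^2$. Consequently,*
$$
\limsup_{n\to\infty}\frac{n\,\mathbb E[G_n]}{\log n}>0,\qquad \liminf_{n\to\infty}\frac{n\,\mathbb E[G_n]}{\log n}<\infty .
$$

## 4 Lemmas

We first relate the free energy to prior mass. Put
$$
K(\theta)=\frac12\int(f_\theta-g)^2q\,dx,\qquad \bar K(\theta)=\int\min\{1,(f_\theta-g)^2\}\,q\,dx .
$$
The first inequality below is a form of [3, Lemma 4.1]. The second uses a test, in the manner of Schwartz [13].

**Lemma 4.1.** *For every prior and every set $W$ with $\Pi(W)>0$,*
$$
\mathbb E[F_n]-nS\le n\,\Pi[K\mid W]-\log\Pi(W). \tag{2}
$$
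*For every prior and all $n$ larger than an absolute constant,*
$$
\mathbb E[F_n]-nS\ge-\frac12\log\left(\Pi(\bar K\le n^{-1/3})+e^{-n^{1/3}/128}\right)-\log2 . \tag{3}
$$

*Proof.* For (2), restrict the integral defining $F_n$ to $W$ and apply Jensen's inequality.

For (3), let $\tau=n^{-1}\sum_i\exp(-(Y_i-g(X_i))^2/2)$. Its mean under $Q_n$ is $2^{-1/2}$. Its mean under $P_{\theta,n}$ is
$$
2^{-1/2}\int e^{-(f_\theta-g)^2/4}q\,dx\le2^{-1/2}-\bar K(\theta)/8 .
$$
Let $\mathcal T=\{\tau\ge2^{-1/2}-n^{-1/3}/16\}$. By Hoeffding's inequality, $Q_n(\mathcal T)\ge1/2$ for large $n$, and $P_{\theta,n}(\mathcal T)\le e^{-n^{1/3}/128}$ whenever $\bar K(\theta)>n^{-1/3}$. The data processing inequality gives
$$
D_{\rm KL}(Q_n\|\bar P_n)\ge-Q_n(\mathcal T)\log\bar P_n(\mathcal T)-\log2,
$$
and (3) follows from (1). ∎

In Lemmas 4.2–4.8, $g$ is curved, $n$ is sufficiently large, and
$$
\varepsilon=n^{-1/10},\qquad \ell=\log(1/\varepsilon),\qquad r=\varepsilon^{1/40}.
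$$
The constants $c,C$ and the threshold for $n$ depend only on $g$ and $q$.

**Lemma 4.2.** *There are a vector $\nu\neq0$, a ball $V$ and $L\ge1$ such that, for every $x\in V$, the function $\gamma(t)=g(x+t\nu)$ satisfies on $[0,1]$*
$$
|\gamma|\le L,\quad \gamma'\ge1/L,\quad |\gamma'(t)-\gamma'(u)|\le L|t-u|^\alpha,\quad \max\gamma'-\min\gamma'\ge1/L. \tag{4}
$$
*Let $\mathcal A_x$ be the set of $\theta$ for which $|f_\theta(x+t\nu)-\gamma(t)|\le\varepsilon$ outside a subset of $[0,1]$ of measure at most $\varepsilon$. Then*
$$
\Pi(\bar K\le n^{-1/3})\le2\sup_{x\in V}\Pi(\mathcal A_x).
$$

*Proof.* Since $g$ is not affine, its derivative along some segment in the ball of Section 3.2 is not constant. On a subsegment this derivative is non-constant and never zero. Orient the subsegment so that the derivative is positive. By continuity, (4) holds on all sufficiently close translates of it, and these remain in the ball.

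Next,
$$
\int_V\int_0^1\min\{1,(f_\theta-g)^2(x+t\nu)\}\,dt\,dx\le\bar K(\theta)/q_0 .
$$
The inner integral is at least $\varepsilon^3=n^{-3/10}$ if $\theta\notin\mathcal A_x$. Hence $\bar K(\theta)\le n^{-1/3}$ implies $\theta\in\mathcal A_x$ for at least half of the $x\in V$. Apply Fubini's theorem. ∎

Fix $x\in V$, write $\mathcal A=\mathcal A_x$, and regard all network functions as functions of $t$. For a closed interval $I\subset[0,1]$, put
$$
\omega(I)=\max_I\gamma'-\min_I\gamma'.
$$
This quantity is subadditive when $I$ is cut into subintervals, and $\omega(I)\le L|I|^\alpha$.

**Lemma 4.3.** *Let $\theta,\tilde\theta\in\mathcal A$.*

*(1) If $f_\theta$ is affine on $I$, then $\omega(I)\le r^{\alpha/4}$.*

*(2) Let $\phi,\tilde\phi$ be affine maps of slope at least $1/2$ which send an interval $J\subset[0,1]$ of length at least $r/2$ into $[0,1]$. If $f_\theta\circ\phi=f_{\tilde\theta}\circ\tilde\phi$ on $J$, then $|\phi-\tilde\phi|\le r^{38}$ on $[0,1]$.*

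*Proof.* (1) Put $\delta=\sqrt\varepsilon$. If $|I|<3\delta$, use $\omega(I)\le L|I|^\alpha$. Otherwise each $t\in I$ lies in a subinterval of length $3\delta$. Both outer thirds of it contain a point where $|f_\theta-\gamma|\le\varepsilon$. By the mean value theorem and (4), $\gamma'(t)$ is within $2\delta+L(3\delta)^\alpha$ of the slope of $f_\theta$. Thus $\omega(I)\le10L\varepsilon^{\alpha/2}\le r^{\alpha/4}$.

(2) Outside a subset of $J$ of measure at most $4\varepsilon$, we have $|\gamma\circ\phi-\gamma\circ\tilde\phi|\le2\varepsilon$, and therefore $|\phi-\tilde\phi|\le2L\varepsilon$. This holds at two points at least $r/4$ apart. Since $\phi-\tilde\phi$ is affine, it is bounded on $[0,1]$ by $18L\varepsilon/r\le r^{38}$. ∎

We now single out the units which cannot be free.

**Definition (switches and patterns).** Let $v$ be a hidden unit in layer $k$, and let $A,D$ be closed intervals of positive length. A parameter $\theta$ *switches at* $(v,A,D)$ if

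- the whole vector $f^{(k)}(\theta,\cdot)$ is affine on $A$;
- $h_v>0$ in the interior of $A$, and $h_v\le0$ on $D$.

A *pattern* is a finite list $(v_j,A_j,D_j,I_j)_{j\ge1}$, where the $v_j$ are hidden units in layers $k_1\le k_2\le\cdots$, and
$$
I_0=[0,1],\qquad A_j\cup D_j\subset I_{j-1},\qquad I_j\in\{A_j,D_j\}.
$$

Suppose $\theta$ switches at every entry of a pattern. Then the units are distinct, because $v_j$ is either active or inactive throughout the interior of $I_j$. Also, $I_j=A_j$ forces $k_{j+1}>k_j$, because layer $k_j$ is affine on $A_j$.

In Lemmas 4.4–4.6, put $m=\lfloor(\alpha/20)\log(1/r)\rfloor$.

**Lemma 4.4.** *If $U\le r^{-\alpha/4}$, every $\theta\in\mathcal A$ switches at all entries of some pattern of length $2m$ whose intervals have length at least $r$.*

*Proof.* Put $\omega_0=r^{\alpha/4}$. We construct the pattern together with intervals $[0,1]=J_1\supset J_2\supset\cdots$. Each $f^{(k)}$ will be affine on $J_k$, and $J_k$ will lie in the last $I_j$ chosen so far. We stop as soon as $\omega(J_k)\le\omega_0$. By Lemma 4.3(1), this happens no later than $k=N-1$.

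Suppose $J=J_{k-1}$ has $\omega(J)>\omega_0$. The coordinates of $h^{(k)}$ are affine on $J$, and their sign changes cut $J$ into at most $H_k+1\le U$ pieces.

*Case 1: for some $M\ge2$ there are $M$ pieces with $\omega\ge\omega(J)/M^2$.* Name them $P_1,\dots,P_M$ from left to right. For each $i<M$, choose a unit which changes sign at the right endpoint $\tau_i$ of $P_i$. At least $\lfloor M/2\rfloor$ of these units have slopes of the same sign.

- If that sign is positive, append these units in decreasing order of $i$, with $A=P_{i+1}$ and $I=D=J\cap(-\infty,\tau_i]$. Put $J_k=P_1$.
- If it is negative, append them in increasing order of $i$, with $A=P_i$ and $I=D=J\cap[\tau_i,\infty)$. Put $J_k=P_M$.

Either way, $\omega(J_k)\ge\omega(J)/M^2\ge9^{-\lfloor M/2\rfloor}\omega(J)$.

*Case 2: there is no such $M$.* Let $J_k$ be a piece with the largest $\omega$. By subadditivity,
$$
\omega(J_k)\ge\Big(1-\sum_{M\ge2}M^{-2}\Big)\omega(J)\ge\omega(J)/9 .
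$$
If another piece has $\omega\ge\omega_0/U$, some unit is active on one of these two pieces and inactive on the other. Append that switch, with $I=J_k$. If there is no such piece, append nothing. In that event $\omega(J_k)\ge\omega(J)-H_k\omega_0/U$.

By induction, if $j$ entries have been appended up to layer $k$, then
$$
\omega(J_k)\ge9^{-j}/L-\omega_0(H_2+\dots+H_k)/U .
$$
When we stop, $9^j\ge1/(2L\omega_0)$. Since $4\log9<10$, this gives $j\ge2m$. Every interval in the pattern has $\omega\ge\omega_0/U^2\ge r^{3\alpha/4}$, and hence length at least $L^{-1/\alpha}r^{3/4}\ge r$. ∎

To take a union bound we discretize the patterns. Write $I^+$ for the closed $r^2$-neighbourhood of an interval $I$.

**Definition (grid patterns).** A *grid pattern* is a pattern with distinct units whose intervals have endpoints in $r^2\mathbb Z$, have length at least $r/2$, and satisfy $A_j^+\cup D_j^+\subset I_{j-1}$. A parameter $\theta$ *fits* it if $\theta$ switches at every $(v_j,A_j^+,D_j^+)$. Let $t_j$ be the midpoint of $A_j$. The index $j$ is *weak* for $\theta$ if
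$$
|h_{v_j}(\theta,t_j)|\le r^{20}\max\{1,\|f^{(k_j-1)}(\theta,t_j)\|_\infty\}.
$$

The next lemma is the core of the paper. A suitable change in the outgoing weights of a switching unit reparametrizes the network function on $A$ and leaves it unchanged on $D$. This identity is exact, so no estimate on the later layers is needed.

**Lemma 4.5.** *Let the prior be $B$-regular with $U,B\le r^{-1/4}$, and fix a grid pattern of length $m$. Let $W$ be the set of $\theta\in\mathcal A$ which fit it, have no weak index, and satisfy $\|\theta\|_\infty\le1/r$. Then*
$$
\Pi(W)\le2(2r^{11})^m .
$$

*Proof.* We may assume that $W$ is nonempty. We construct $r^{-11m}$ disjoint, slightly displaced copies of $W$. A dot denotes the right derivative in $t$. When $j$ is fixed, we write $v=v_j$ and $k=k_j$.

*Step 1: a velocity bound.* A nonnegative affine function $z$ on $A_j$ satisfies $|\dot z|\le4z(t_j)/r$. Apply this to the coordinates of $f^{(k)}$. For $\theta\in W$ we obtain
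$$
\|\dot h^{(k+1)}(\theta,t_j)\|_\infty\le\frac{4U^2}{r^3}\max\{1,\|f^{(k-1)}(\theta,t_j)\|_\infty\}\le r^{-24}f_v(\theta,t_j). \tag{5}
$$

*Step 2: the maps.* Let $\Omega_j$ be the set of all parameters with
$$
f_v(\theta,t_j)>0,\qquad |\dot f_v(\theta,t_j)|\le4f_v(\theta,t_j)/r .
$$
Let $a$ be the column of $w^{(k+1)}$ formed by the outgoing weights of $v$. For $0\le s\le r^{26}$, define $T_{j,s}$ on $\Omega_j$ by
$$
a\longmapsto a+s\,\frac{\dot h^{(k+1)}(\theta,t_j)}{f_v(\theta,t_j)},
$$
leaving all other coordinates fixed.

Neither $\Omega_j$ nor $f_v$ depends on $a$, and $\dot h^{(k+1)}$ equals $a\dot f_v$ plus a term independent of $a$. So, with the other coordinates fixed, $T_{j,s}$ is a dilation of $a$ by a factor at least $1-4r^{25}$, followed by a translation. It is therefore injective. Since $(1-4r^{25})^U\ge1/2$, Fubini's theorem gives
$$
\int_{T_{j,s}(W')}\psi\,d\theta\ge\frac12\int_{W'}\psi\circ T_{j,s}\,d\theta \tag{6}
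$$
for Borel sets $W'\subset\Omega_j$ and measurable $\psi\ge0$.

*Step 3: their effect on the function.* Let $\theta_0=\theta\in W$, let $s_1,\dots,s_m\in[0,r^{26}]$, and put $\theta_j=T_{j,s_j}(\theta_{j-1})$. We show by induction that $\theta_j$ is defined and that
$$
h^{(i)}(\theta_j,t)=h^{(i)}(\theta,\phi_j(t))\qquad(t\in I_j,\ i\ge k_{j+1}), \tag{7}
$$
where $k_{m+1}=N$. Here $\phi_j$ is a composition of at most $j$ affine maps, each within $5r^{25}$ of the identity on $[0,1]$. As $m\le\log(1/r)$, such a composition is within $r^{24}$ of the identity on $[0,1]$ and has slope in $[1/2,2]$.

For $j=0$ take the identity. Assume (7) for $j-1$, and let $A'$ be the $r^2/2$-neighbourhood of $A_j$. The map $\phi_{j-1}$ sends $A'$ into $A_j^+$ and $D_j$ into $D_j^+$. Hence $\theta_{j-1}$ switches at $(v,A',D_j)$, and in particular $\theta_{j-1}\in\Omega_j$.

Put $z(t)=f_v(\theta_{j-1},t)$. By the definition of $T_{j,s_j}$,
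$$
h^{(k+1)}(\theta_j,t)=h^{(k+1)}(\theta_{j-1},t)+s_j\frac{z(t)}{z(t_j)}\,\dot h^{(k+1)}(\theta_{j-1},t_j).
$$
On $D_j$ the last term vanishes. To treat $A_j$, let $\chi$ be the affine map which agrees there with $t+s_jz(t)/z(t_j)$. Then $\chi(t_j)=t_j+s_j$, and $\chi$ is within $5r^{25}$ of the identity on $[0,1]$, so $\chi(A_j)\subset A'$. Since $h^{(k+1)}(\theta_{j-1},\cdot)$ is affine on $A'$, the right side above equals $h^{(k+1)}(\theta_{j-1},\chi(t))$ for $t\in A_j$.

The weights of the later layers have not changed in this step. Therefore
$$
h^{(i)}(\theta_j,t)=
\begin{cases}
h^{(i)}(\theta,\phi_{j-1}(t)) & (t\in D_j,\ i\ge k),\\
h^{(i)}(\theta,\phi_{j-1}(\chi(t))) & (t\in A_j,\ i\ge k+1).
\end{cases} \tag{8}
$$
If $I_j=D_j$, take $\phi_j=\phi_{j-1}$. If $I_j=A_j$, then $k_{j+1}>k$ and we take $\phi_j=\phi_{j-1}\circ\chi$. This proves (7).

We also have $z(t_j)=f_v(\theta,\phi_{j-1}(t_j))\ge f_v(\theta,t_j)/2$ and $\dot h^{(k+1)}(\theta_{j-1},t_j)=\dot\phi_{j-1}\dot h^{(k+1)}(\theta,t_j)$. By (5), step $j$ moves each coordinate by at most $4r^2$. Different steps move different columns, so
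$$
\|\theta_m-\theta\|_\infty\le4r^2. \tag{9}
$$

*Step 4: disjointness.* Let $\Sigma=r^{37}\mathbb Z\cap[0,r^{26}]$, which has at least $r^{-11}$ elements. We claim that $(\theta,s_1,\dots,s_j)\mapsto\theta_j$ is injective on $W\times\Sigma^j$.

Suppose $\theta_j=\tilde\theta_j$, where tildes mark a second choice. Use (8) with $i=N$, and apply Lemma 4.3(2) on $D_j$ and on $A_j$. This gives
$$
\sup_{[0,1]}|\phi_{j-1}-\tilde\phi_{j-1}|\le r^{38},\qquad|\phi_{j-1}(t_j+s_j)-\tilde\phi_{j-1}(t_j+\tilde s_j)|\le r^{38}.
$$
Hence $|s_j-\tilde s_j|\le4r^{38}<r^{37}$, so $s_j=\tilde s_j$. Injectivity of $T_{j,s_j}$ gives $\theta_{j-1}=\tilde\theta_{j-1}$, and the claim follows by induction.

*Step 5: comparison of masses.* Let $\bar\varphi(\theta)$ be the supremum of the prior density over the cube of radius $4r^2$ about $\theta$. There are at most $U^2$ coordinates, so unimodality gives
$$
\int\bar\varphi\,d\theta\le(1+8r^2B)^{U^2}\le2 .
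$$
By Step 4, the images of $W$ indexed by $\Sigma^m$ are disjoint. By (6) and (9), the integral of $\bar\varphi$ over each is at least $2^{-m}\Pi(W)$. Thus $r^{-11m}2^{-m}\Pi(W)\le2$. ∎

**Lemma 4.6.** *If the prior is $B$-regular and $U,B\le r^{-\alpha/4}$, then $\Pi(\mathcal A)\le e^{-c\ell^2}$.*

*Proof.* For $\theta\in\mathcal A$, take the pattern of Lemma 4.4. Round the endpoints of $A_j$ and $D_j$ inward to $r^2\mathbb Z$, and then move them inward by a further $jr^2$. The result is a grid pattern of length $2m$ which $\theta$ fits. The number of grid patterns of length $i$ is at most $(2U(r^{-2}+1)^4)^i\le r^{-9i}$.

Fix a grid pattern. Given the earlier layers, $h_{v_j}(\theta,t_j)$ has a density bounded by $B/\max\{1,\|f^{(k_j-1)}(\theta,t_j)\|_\infty\}$. So $j$ is weak with conditional probability at most $2Br^{20}$. Distinct units have independent incoming parameters. By successive conditioning, any $m$ prescribed indices are all weak with probability at most $(2Br^{20})^m$.

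If fewer than $m$ indices are weak, we delete entries to obtain a grid pattern of length $m$ with no weak index, and use Lemma 4.5. Finally, $\Pi(\|\theta\|_\infty>1/r)\le2U^2e^{-1/(Br)}$. Altogether,
$$
\Pi(\mathcal A)\le r^{-18m}4^m(2Br^{20})^m+2r^{-9m}(2r^{11})^m+2U^2e^{-1/(Br)}\le3r^m .
$$
Both $m$ and $\log(1/r)$ are of order $\ell$. ∎

In the next two lemmas the prior is standard Gaussian and all hidden layers have width $H$. They dispose of very deep and very wide networks.

**Lemma 4.7.** *For all $N$ and $H$, we have $\Pi(\mathcal A)\le C\exp(-c\min\{N,\varepsilon^{-1/2}\})$.*

*Proof.* Let $M=\min\{N-2,\lfloor\varepsilon^{-1/2}\rfloor\}$. Say that $t$ *survives* if $f^{(k)}(\theta,t)\ne0$ in each of the last $M$ hidden layers. On the points which do not survive, $f_\theta$ takes at most $M$ values. For $\theta\in\mathcal A$, (4) shows that these points have measure at most $\varepsilon+2ML\varepsilon$. Hence at least half of all $t$ survive and satisfy $|f_\theta(t)|\le L+1$. By Fubini's theorem, it suffices to bound the probability of this event for a fixed $t$.

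Put $R_k=(1+\|f^{(k)}(\theta,t)\|_2^2)^{1/2}$. The ratios $\rho_k=\|f^{(k)}(\theta,t)\|_2/R_{k-1}$ are independent copies of $\rho=\|\sigma(\xi)\|_2$, where $\xi\sim\mathcal N(0,I_H)$. Given the hidden layers, $f_\theta(t)\sim\mathcal N(0,R_{N-1}^2)$. Moreover, $R_{N-1}$ is at least 1 and at least the product of the last $M$ ratios. For either $s=0$ or $s=1/2$, the probability is therefore at most
$$
(L+1)\left(\mathbb E[\rho^{-s};\,\rho>0]\right)^M .
$$
Given that $\xi$ has $i\ge1$ positive coordinates, $\rho$ has the chi distribution with $i$ degrees of freedom. Its moment of order $-1/2$ is finite and decreases to zero as $i\to\infty$. Hence $\mathbb E[\rho^{-1/2};\rho>0]\le1/2$ for all $H$ above an absolute constant $H_*$. For $H\le H_*$, use $s=0$ and $\mathbb P(\rho>0)\le1-2^{-H_*}$. ∎

The next proof uses the small-ball method of Koltchinskii and Mendelson [14]. We need the Vapnik–Chervonenkis inequality [15, Theorem 12.5]: for $H$ independent identically distributed points and a class of sets with $H$-th shatter coefficient $s_H$, some empirical frequency differs from its probability by more than $\delta$ with probability at most $8s_He^{-H\delta^2/32}$.

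**Lemma 4.8.** *If $N\le\ell^3$ and $H\ge\ell^4$, then $\Pi(\mathcal A)\le e^{-\ell^2/2}$.*

*Proof.* Let $M=\lceil\ell\rceil$. For $1\le i\le M$, draw $t_i$ uniformly from $[(2i-1)/(2M),\,i/M]$. If $\theta\in\mathcal A$, then with probability at least $1-2M^2\varepsilon\ge1/2$,
$$
|f_\theta(t_i)-\gamma(t_i)|\le\varepsilon\quad\text{for all } i. \tag{10}
$$
It is therefore enough to bound the prior probability of (10) for fixed $t_i$.

Let $\Gamma_k$ be the matrix with entries $1+\langle f^{(k)}(\theta,t_i),f^{(k)}(\theta,t_j)\rangle$. Given the hidden layers, $(f_\theta(t_i))_i\sim\mathcal N(0,\Gamma_{N-1})$. So (10) has conditional probability at most $\varepsilon^M(\det\Gamma_{N-1})^{-1/2}$.

In layer 2, the slope and intercept of a unit form a nondegenerate Gaussian vector, uniformly in $x\in V$. With probability at least $c/M$, the slope lies in $[1,2]$ and the zero lies in $[t_i-1/(2M),\,t_i-1/(4M)]$. Except with probability $Me^{-cH/M}$, such a unit exists for every $i$. The outputs of these units at the points $t_j$ form a triangular matrix with diagonal entries at least $1/(4M)$. Hence $\det\Gamma_2\ge(4M)^{-2M}$.

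For $k\ge3$, condition on the earlier layers. The units of layer $k$ give $H$ independent vectors $\zeta\sim\mathcal N(0,\Gamma_{k-1})$. If $u^\top\Gamma_{k-1}u=1$, then $u\cdot\sigma(\zeta)-u\cdot\sigma(-\zeta)=u\cdot\zeta$ is standard normal. By symmetry,
$$
\mathbb P(|u\cdot\sigma(\zeta)|\ge1/4)\ge\tfrac12\mathbb P(|u\cdot\zeta|\ge1/2)\ge0.3 .
$$
The sets $\{z:|u\cdot z|\ge1/4\}$ are unions of two half-spaces, so their shatter coefficient is at most $(H+1)^{2M+2}$. Apply the Vapnik–Chervonenkis inequality with $\delta=0.2$. Outside its exceptional event, every such $u$ has $|u\cdot\sigma(\zeta)|\ge1/4$ for at least $H/10$ units. Then $u^\top\Gamma_ku\ge H/160\ge1$, so $\Gamma_k\succeq\Gamma_{k-1}$.

Summing the exceptional probabilities,
$$
\tfrac12\Pi(\mathcal A)\le(4M\varepsilon)^M+Me^{-cH/M}+8N(H+1)^{2M+2}e^{-H/800},
$$
which proves the lemma. ∎

The last lemma is a tool for the upper bound. For polynomials it is known from [7, 16]. The use of a refinement equation is suggested by [17].

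**Lemma 4.9.** *If $g$ is elementary, there is $C$ such that, for every integer $p\ge1$, some network approximates $g$ on $\mathcal X$ within $2^{-p}$, has at most $Cp$ layers, and has all widths and parameters bounded by $C$.*

*Proof.* Call a function on a compact set *fast* if it has this property. The identity $u=\sigma(u)-\sigma(-u)$ carries a value through any number of layers, so networks can be run in parallel and in series. Thus fast functions form a vector space containing the affine functions. Also, $\psi\circ u$ is fast if $u$ is fast and $\psi$ is Lipschitz and fast on an interval containing a neighbourhood of the range of $u$. Products reduce to squares. It remains to treat $t^2$, $e^t$, $\sin t$ and $\log t$ on compact intervals of their domains.

After rescaling the interval to $[0,1]$, each of the first three is a coordinate of $y(t)=e^{t\Lambda}y(0)$ for a real matrix $\Lambda$. Let $\Delta(u)=\max\{0,1-|u|\}$. For $a\in\mathbb Z/3\mathbb Z$ and $p\ge0$, put
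$$
\Phi_a^p(t)=\sum_{i\equiv a}y(i2^{-p})\,\Delta(2^pt-i).
$$
Each $\Phi_a^0$ is affine on $[0,1]$. The sum $\sum_a\Phi_a^p$ is the linear interpolant of $y$, with error $O(4^{-p})$.

Put $R=\exp(2^{-p-1}\Lambda)$, and let $\Psi_a$ be the coordinatewise median of $R\Phi_a^p$, $R^{-1}\Phi_{a+1}^p$ and $0$. Consider the cell $[i2^{-p},(i+1)2^{-p}]$. If $i\not\equiv a$, one of the first two vectors vanishes there, and so does $\Psi_a$. If $i\equiv a$, they equal $(1-s)y_*$ and $sy_*$, where $s=2^pt-i$ and $y_*$ is the value of $y$ at the midpoint. Hence
$$
2\Psi_a(t)=\sum_{i\equiv a}y\big((2i+1)2^{-p-1}\big)\,\Delta(2^{p+1}t-2i-1).
$$
The identity $\Delta(u)=\Delta(2u)+\frac12\Delta(2u-1)+\frac12\Delta(2u+1)$ now gives
$$
\Phi_{2a}^{p+1}=\Phi_a^p-R^{-1}\Psi_a-R\Psi_{a-1}+2\Psi_{a+1}.
$$
The median is computed by a fixed ReLU network. Each refinement therefore takes a block of bounded size with bounded weights, and $y$ is fast.

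For the logarithm we use Newton's map $(u,t)\mapsto u-1+te^{-u}$, which is fast on every compact rectangle. If $|u-\log t|\le\beta\le1$, its value is within $\beta^2$ of $\log t$. Start from a fixed piecewise linear approximation with error at most $\beta_0=1/4$, and implement step $j$ with error at most $\beta_j^2$. The errors are bounded by $\beta_{j+1}=2\beta_j^2$, so $2\beta_j=2^{-2^j}$. Step $j$ takes $O(2^j)$ layers, and accuracy $2^{-p}$ takes $O(p)$ layers in total. ∎

## 5 Proof of Main Theorem

*Proof of Theorem 3.1(1).* We first show that $\Pi(\mathcal A)\le e^{-c\ell^2}$ for every $N$ and $H$.

- If $N>\ell^3$, use Lemma 4.7.
- If $N\le\ell^3$ and $H\ge\ell^4$, use Lemma 4.8.
- Otherwise $U\le\ell^7+d+1$, and Lemma 4.6 applies with $B=2$.

Take the geometric mean of this bound and that of Lemma 4.7. Both are uniform in $x\in V$, so Lemma 4.2 gives
$$
\Pi(\bar K\le n^{-1/3})\le C\exp\left(-c\left((\log n)^2+\min\{N,n^{1/20}\}\right)\right). \tag{11}
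$$
Substitution in (3) proves the claim. ∎

*Proof of Theorem 3.1(2).* We construct a set $W$ for (2), layer by layer. Let $g_0=\max_{\mathcal X}|g|$. By Lemma 4.9, a network with $N_1$ layers approximates $g+g_0\ge0$ within $1/n$. Choose $C_0$ and $H_0$ so that $3\le N_1<C_0\log n$ and its widths are at most $H_0$. Pad its hidden layers with zeros to width $H$, and regard its output as the first unit of hidden layer $N_1$.

By induction on the layers, changing all these parameters by at most $\kappa\le1$ changes the output $u(x)$ of that unit by at most $C_1^{N_1}\kappa$ on $\mathcal X$, for some $C_1\ge1$. Confine them to the cube of radius $\kappa=C_1^{-N_1}/n$. There are $O(N_1)$ of them, so this event has probability at least $e^{-C(\log n)^2}$. On it, $|u-g-g_0|\le2/n$.

For the remaining hidden units we use the device of [3]. In layers $N_1,\dots,N-1$, give every unit except the first negative incoming weights and a negative bias, so that it outputs zero. In layers $N_1+1,\dots,N-1$, give the first unit a bias in $[0,1]$ and a weight in $[2,3]$ from the preceding first unit. These conditions have probability at least $e^{-CN}$. The first unit of the last hidden layer then outputs $P(u+\beta)$, where $1\le P\le3^N$ and $0\le\beta\le1$ do not depend on $x$.

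Finally, require the output weight of this unit to be within $1/(nP)$ of $1/P$, and the output bias to be within $1/n$ of $-g_0-\beta$. This has conditional probability at least $c3^{-N}n^{-2}$.

On the resulting set $W$ we have $|f_\theta-g|\le C/n$, and $-\log\Pi(W)\le C((\log n)^2+N)$. Now apply (2). ∎

*Proof of Theorem 3.2.* Since $r^{-\alpha/4}=n^{\alpha/1600}$, combine Lemmas 4.2 and 4.6 with (3). ∎

*Proof of Corollary 3.3.* By (11), $\Pi(\bar K\le n^{-1/3})\le Ce^{-c(\log n)^2}$ for each architecture, and hence for any mixture of them. So (3) gives the lower bound. For the upper bound, keep only the term $H=H_0$, $N=\lceil C_0\log n\rceil$ of the marginal likelihood. Its prior weight adds $O(\log n)$ to the bound of Theorem 3.1(2). The statements on $\mathbb E[G_n]$ follow from (1) and $\sum_{i\le n}(\log i)/i\sim\frac12(\log n)^2$. ∎

## 6 Discussion

### 6.1 Free units and switching units

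The units which are free in [3] are inactive on all inputs or active on all inputs. Lemma 4.4 shows that a curved function forces of order $\log n$ units to switch, on nested intervals. Lemma 4.5 shows that each such switch costs of order $\log n$, whatever the later layers do to compensate. These are the two factors in $(\log n)^2$.

Hence, for a curved function and the networks of Theorems 3.1 and 3.2, any inequality $\mathbb E[F_n]\le nS+\lambda_n\log n+C$ must have $\lambda_n\ge c\log n$ for large $n$. Under the single prior of Corollary 3.3, every function realized by a ReLU network costs $O(\log n)$, by (2) applied to a cube of radius $1/n$. Every curved function costs at least $c(\log n)^2$.

### 6.2 Necessity of the assumptions

Hölder continuity of the gradient cannot be weakened to continuity. Let $q$ be uniform on $[0,1]$, and let $g(x)=\int\sigma(x-u)\,\mu(du)$ for a non-atomic probability measure $\mu$ on $[0,1]$. Then $g$ is $C^1$ and not affine. If $\mu$ lives on a sufficiently thin Cantor set, its support is covered by $M_n$ intervals of length $1/n$, where $M_n\to\infty$ as slowly as we like. One hidden layer of width $M_n$ then approximates $g$ within $1/n$. Applying (2) to a cube of radius $1/(nM_n)$ gives $\mathbb E[F_n]-nS=O(M_n\log n)$.

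The restriction on $U$ in Theorem 3.2 cannot be removed. Let $q$ be uniform on $[-1,0]$, take widths $(1,n,1,1)$, and let all parameters be independent and uniform on $[0,1]$. The unit in layer 3 outputs its bias plus a sum of $n$ independent terms $a\,\sigma(wx+b)$. Each term has mean
$$
g(x)=\tfrac14\left(1+x+x^2/3\right),
$$
which is a curved function. Let $W$ be the event that the output weight lies in $[n^{-1},n^{-1}+n^{-2}]$ and the output bias lies in $[0,n^{-1}]$. Then $\Pi(W)=n^{-3}$ and $\Pi[K\mid W]=O(1/n)$. For this $g$, (2) gives $\mathbb E[F_n]-nS\le3\log n+O(1)$.

### 6.3 Output activation and remaining questions

The proofs in [3] apply a ReLU to the output as well. Our lower bounds hold in that model too. In Lemma 4.2 we may shorten the segment so that $|\gamma|$ is bounded below. Then $|\sigma(h^{(N)})-\gamma|\le\varepsilon$ implies $|h^{(N)}-\gamma|\le\varepsilon$, and the later lemmas apply unchanged. The upper bound holds if $g\ge0$.

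Several questions remain. We have determined the order of the free energy but not a leading constant. We control $\mathbb E[G_n]$ through its partial sums, not at each $n$. We do not know whether Theorem 3.1(1) extends to unequal widths of unrestricted size, or whether every analytic function of one variable attains the order $(\log n)^2$.

## 7 Conclusion

For smooth non-affine true functions, no choice of depth and common width gives a standard Gaussian ReLU network the $O(\log n)$ excess free energy of the realizable case. The smallest possible order is $(\log n)^2$. For elementary functions it is attained with constant width and any depth between a constant multiple of $\log n$ and $(\log n)^2$.
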